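# A Short Proof of Convergence to the Analytic Center for Monotone Semidefinite Complementarity Problems under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida and Shindoh proved that a bounded trajectory with a linear continuation of the monotone semidefinite linear complementarity problem accumulates only at solutions of maximal rank. They also proved that it converges to a weighted analytic center of the solution set if a strictly complementary solution exists. We give a short, self-contained proof of both assertions, valid whenever the constraint set is closed and monotone. The idea is to apply the log-determinant to the sum $X+Y$, which stays nonsingular in the limit under strict complementarity. No block decomposition of the solution set and no Schur complement is needed. The existence and uniqueness of the analytic center come out of the same argument.

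**Key words** Monotone Semidefinite Complementarity Problem, Trajectory, Analytic Center, Strict Complementarity

## 1 Introduction.

Let $\mathcal S$ be the space of real symmetric block-diagonal matrices $X=\mathbf{diag}\{X^1,\dots,X^l\}$ with block sizes $n^1,\dots,n^l$, equipped with the inner product $X\bullet Y:=\mathbf{Tr}\,XY$. We write $X\succeq Y$ (respectively, $X\succ Y$) when $X-Y$ is positive semidefinite (respectively, positive definite), and put $\mathcal S_+:=\{X\in\mathcal S:X\succeq O\}$. Fix a closed set $\mathcal F\subset\mathcal S\times\mathcal S$ which is *monotone*, *i.e.*,

$$(X-X')\bullet(Y-Y')\ge0\quad\text{for all }(X,Y),\,(X',Y')\in\mathcal F.$$

Our subject is the monotone semidefinite complementarity problem:

$$\textbf{SDCP}\qquad\text{Find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\ \text{ such that }\ X\bullet Y=0.\tag{1}$$

When $\mathcal F$ is a maximal monotone affine subspace, (1) is the monotone semidefinite linear complementarity problem (SDLCP). It includes the optimality conditions of a semidefinite program (SDP). A solution is *strictly complementary* if $X+Y\succ O$.

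Fix weights $a^1,\dots,a^l>0$ and a residual $(B_X,B_Y)\in\mathcal S\times\mathcal S$. Let $A:=\mathbf{diag}\{a^1\mathbf I,\dots,a^l\mathbf I\}$, where each $\mathbf I$ is an identity matrix of the appropriate size. The matrix $A$ commutes with every element of $\mathcal S$. A *trajectory with a linear continuation* is a family $T^L=\{(X(t),Y(t)):t\in(0,1]\}$ in $\mathcal S_+\times\mathcal S_+$ such that

$$(X(t)-tB_X,\ Y(t)-tB_Y)\in\mathcal F,\qquad X(t)Y(t)=tA.\tag{2}$$

In particular, $X(t)$ and $Y(t)$ are positive definite and commute. The feasible central path is the case $A=\mathbf I$, $B_X=B_Y=O$. As in [13, Theorem 4.1], the trajectory is taken as given; see [14] for its existence. Accumulation points always refer to $t\to0$.

The limit of such trajectories was studied by Megiddo [9] and by Kojima, Mizuno and Noma [6] for the nonnegative orthant. For the SDP, convergence to the analytic center under strict complementarity is due to Luo, Sturm and Zhang [8] and to Goldfarb and Scheinberg [2]; see also de Klerk [1, Chapter 3]. Independently, Shida and Shindoh [13, Theorem 4.1] proved it for the SDLCP, with weights and residuals. This is the main convergence theorem of their paper, and it is the theorem we reprove.

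Halická, de Klerk and Roos [4] showed that, without strict complementarity, the central path of a strictly feasible primal-dual pair of SDPs still converges but can miss the analytic center. Its limit in that case is studied in [5, 15]. For analyticity of trajectories at $t=0$, see Halická [3], Preiß and Stoer [12], and the recent paper [11].

The aim of this paper is a simpler proof, not a new convergence theorem. Its contents are as follows:

- A coordinate-free proof that a bounded trajectory accumulates at solutions of maximal rank, and converges to the weighted analytic center under strict complementarity (Section 2).
- The translation of this statement into the exact form given in [13] (Section 3).
- A supplement, not needed for the above: a trajectory is bounded exactly when (1) has a solution (Section 4).

We use the following symbols, with the convention $\log0=-\infty$:

$$
\begin{aligned}
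\mathcal F^*&:\ \text{the set of solutions of the SDCP (1)},\\
L(X,Y)&:=B_X\bullet Y+X\bullet B_Y,\\
f(Z)&:=\textstyle\sum_{q=1}^l a^q\log\det Z^q\quad(Z\in\mathcal S_+),\\
\Phi(X,Y)&:=f(X+Y)-L(X,Y).
\end{aligned}
$$

## 2 Convergence of the Trajectory.

In this section, we state and prove the theorem without choosing coordinates.

**Theorem 2.1.** *Let $\mathcal F$ be closed and monotone, and assume that the trajectory $T^L$ is bounded.*

(i) *Every accumulation point $(\bar X,\bar Y)$ of $T^L$ lies in $\mathcal F^*$. For each $(U,V)\in\mathcal F^*$ there is a $c>0$ such that*
$$U\preceq c\bar X\quad\text{and}\quad V\preceq c\bar Y.$$
*In particular, $\bar X$ and $\bar Y$ have maximal rank among all solutions.*

(ii) *If the SDCP (1) has a strictly complementary solution, then $\Phi$ has exactly one maximizer over $\mathcal F^*$, and $(X(t),Y(t))$ converges to it as $t\to0$.*

Before the proof, we compare it with earlier ones. The proofs known to us [1, 2, 8, 13] begin by splitting the space according to the common ranges of the solutions (the optimal partition). They then estimate the corresponding submatrices of $X(t)$ and $Y(t)$, since the full matrices become singular in the limit. In [13] this takes

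- the convexity of $\mathcal F^*$ and a structure theorem for it [13, Theorem 3.1],
- a comparison between a block of an inverse and the inverse of a block [13, Lemma 4.2],
- the unique solvability of the maximization problem, which is invoked in the last step.

We replace these steps by the observation that $X^{-1}$ and $Y^{-1}$ both dominate $(X+Y)^{-1}$. We have not found this use of $X+Y$ in the literature.

The other ingredients are not ours. The second inequality of Lemma 2.2 below and the use of $\log\lambda\le\lambda-1$ are taken from the proof in [13], which follows [6]. The fact that $X+Y$ determines a point of a monotone set is Minty's [10]. The argument of [13] makes no essential use of affinity either, so we claim no credit for allowing a nonlinear $\mathcal F$.

One lemma suffices.

**Lemma 2.2.** *Let $(U,V)\in\mathcal F^*$ and $t\in(0,1]$. Put $(X,Y):=(X(t),Y(t))$ and $Z:=X+Y$. Then*

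$$AZ^{-1}\bullet(U+V)\ \le\ AX^{-1}\bullet U+AY^{-1}\bullet V\ \le\ \mathbf{Tr}\,A+L(U,V)-L(X,Y)+tB_X\bullet B_Y.\tag{3}$$

*Proof:* The positive definite matrices $A$, $X$ and $Y$ commute, so they are diagonal in a common orthonormal basis. In that basis it is evident that $AZ^{-1}\preceq AX^{-1}$ and $AZ^{-1}\preceq AY^{-1}$. Since $U,V\succeq O$, the first inequality follows.

By monotonicity and $U\bullet V=0$,

$$
\begin{aligned}
0&\le(X-tB_X-U)\bullet(Y-tB_Y-V)\\
&=X\bullet Y-Y\bullet U-X\bullet V+t\bigl(L(U,V)-L(X,Y)\bigr)+t^2B_X\bullet B_Y.
\end{aligned}
$$

By (2), the first three terms equal $t\,(\mathbf{Tr}\,A-AX^{-1}\bullet U-AY^{-1}\bullet V)$. Dividing by $t$ gives the second inequality. ∎

We also recall the strict concavity of the log-determinant, in the form

$$f(W)-f(Z)<AZ^{-1}\bullet(W-Z)\qquad\text{for }W,Z\in\mathcal S_+,\ Z\succ O,\ W\ne Z.\tag{4}$$

This is the inequality $\log\lambda\le\lambda-1$, strict for $\lambda\ne1$, summed with weight $a^q$ over the eigenvalues of the matrices $(Z^q)^{-1/2}W^q(Z^q)^{-1/2}$.

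*Proof of Theorem 2.1:* Let $(\bar X,\bar Y)$ be any accumulation point, say $(X_k,Y_k):=(X(t_k),Y(t_k))\to(\bar X,\bar Y)$ with $t_k\to0$.

**Part (i):** Since $\mathcal F$ and $\mathcal S_+$ are closed, (2) gives $(\bar X,\bar Y)\in\mathcal F^*$.

Fix $(U,V)\in\mathcal F^*$. The right-hand side of (3) is bounded along $T^L$, and both terms in the middle are nonnegative. As $A\succeq(\min_q a^q)\mathbf I$, there is a $c>0$ such that

$$\mathbf{Tr}\,\bigl(X_k^{-1/2}UX_k^{-1/2}\bigr)\le c,\qquad\mathbf{Tr}\,\bigl(Y_k^{-1/2}VY_k^{-1/2}\bigr)\le c\qquad\text{for all }k.$$

A positive semidefinite matrix of trace at most $c$ is $\preceq c\mathbf I$. Hence $U\preceq cX_k$ and $V\preceq cY_k$. Letting $k\to\infty$ proves (i).

**Part (ii):** Applying (i) to a strictly complementary solution shows that $\bar Z:=\bar X+\bar Y\succ O$.

Let $(U,V)\in\mathcal F^*$ be different from $(\bar X,\bar Y)$. Then $U+V\ne\bar Z$. Otherwise $V-\bar Y=-(U-\bar X)$, and monotonicity would give $-(U-\bar X)\bullet(U-\bar X)\ge0$, forcing $U=\bar X$ and $V=\bar Y$. Therefore

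$$f(U+V)-f(\bar Z)\ <\ A\bar Z^{-1}\bullet(U+V)-\mathbf{Tr}\,A\ \le\ L(U,V)-L(\bar X,\bar Y).$$

The first inequality is (4). The second is the limit, along $t_k$, of the inequality between the two outer members of (3). We have shown that $\Phi(U,V)<\Phi(\bar X,\bar Y)$.

Thus every accumulation point is the unique maximizer of $\Phi$ over $\mathcal F^*$. Being bounded, $T^L$ has an accumulation point. It therefore has exactly one, and converges to it. ∎

## 3 Solution Set and Analytic Center.

The purpose of this section is to recover the wording of [13, Theorem 4.1]. Given orthogonal matrices $P^1,\dots,P^l$ and $X\in\mathcal S$, we write $X^q_P:=(P^q)^\top X^qP^q$. The principal submatrix of $M$ with index set $J$ is denoted by $[M]_J$. An empty matrix counts as positive definite, with determinant $1$.

**Definition 3.1.** An *optimal partition* consists of orthogonal matrices $P^q$ and disjoint sets $I^q,J^q,K^q$ with union $\{1,\dots,n^q\}$, for $q=1,\dots,l$, satisfying the following two conditions.

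(a) For every $(X,Y)\in\mathcal F^*$ and every $q$, the entries of $X^q_P$ vanish outside $J^q\times J^q$, and those of $Y^q_P$ vanish outside $I^q\times I^q$.

(b) For some $(\hat X,\hat Y)\in\mathcal F^*$, all the matrices $[\hat X^q_P]_{J^q}$ and $[\hat Y^q_P]_{I^q}$ are positive definite. ∎

These are the data in terms of which the theorem is stated in [13].

**Corollary 3.2** (Theorem 4.1 of [13])**.** *Let $\mathcal F$ be closed and monotone, for example a maximal monotone affine subspace, and assume that $T^L$ is bounded. Then an optimal partition exists, and for every optimal partition the following hold.*

(i) *Every accumulation point $(\bar X,\bar Y)$ of $T^L$ is a solution with $[\bar X^q_P]_{J^q}\succ O$ and $[\bar Y^q_P]_{I^q}\succ O$ for all $q$.*

(ii) *If a strictly complementary solution exists, then $T^L$ converges to the unique optimal solution of*

$$
\begin{array}{ll}
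\text{maximize}&\displaystyle\sum_{q=1}^l a^q\Bigl(\log\det[X^q_P]_{J^q}+\log\det[Y^q_P]_{I^q}\Bigr)-(B_X\bullet Y+X\bullet B_Y)\\[2mm]
\text{subject to}&(X,Y)\in\mathcal F^*.
\end{array}\tag{5}
$$

*Proof:* For existence, take an accumulation point $(\bar X,\bar Y)$. By (2), $\bar X\bar Y=\bar Y\bar X=O$, so some orthogonal $P^q$ diagonalizes both $\bar X^q$ and $\bar Y^q$. Let $J^q$ and $I^q$ index their respective positive diagonal entries. These sets are disjoint; let $K^q$ contain the remaining indices. Condition (b) holds with $(\hat X,\hat Y)=(\bar X,\bar Y)$. Condition (a) follows from Theorem 2.1 (i), because a zero diagonal entry of a positive semidefinite matrix forces its row and column to vanish.

Now fix any optimal partition.

**Part (i):** Apply Theorem 2.1 (i) to $(U,V)=(\hat X,\hat Y)$, and pass to principal submatrices.

**Part (ii):** By (a), a strictly complementary solution can exist only if every $K^q$ is empty. Then (a) gives

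$$\det(X^q+Y^q)=\det[X^q_P]_{J^q}\cdot\det[Y^q_P]_{I^q}\qquad\text{for all }(X,Y)\in\mathcal F^*.$$

Hence the objective of (5) equals $\Phi$ on $\mathcal F^*$, and Theorem 2.1 (ii) applies. ∎

## 4 Boundedness of the Trajectory.

Lemma 2.2 does not assume that $T^L$ is bounded, and it can be used to verify that assumption. For maximal monotone $\mathcal F$ and $B_X,B_Y\succ O$, the following criterion is contained in [13, Theorem 2.7]. The comparison with the initial point used in its proof is standard for infeasible-interior-point methods; see [7].

**Proposition 4.1.** *Let $\mathcal F$ be closed and monotone, and let $T^L$ satisfy (2) for all $t\in(0,1]$. Then $T^L$ is bounded if and only if $\mathcal F^*\neq\emptyset$.*

*Proof:* Necessity is part of Theorem 2.1 (i). Conversely, fix $(U,V)\in\mathcal F^*$. The left-hand side of (3) is nonnegative, so $L(X(t),Y(t))$ is bounded above on $(0,1]$.

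Write $(X,Y):=(X(t),Y(t))$, $(X',Y'):=(X(1),Y(1))$ and $s:=1-t$. Monotonicity, applied to the points of $\mathcal F$ given by (2) at the parameters $t$ and $1$, yields $(X-X'+sB_X)\bullet(Y-Y'+sB_Y)\ge0$. Equivalently,

$$X\bullet Y'+X'\bullet Y\le(1+t)\,\mathbf{Tr}\,A+s\bigl(L(X,Y)-L(X',Y')\bigr)+s^2B_X\bullet B_Y.$$

The right-hand side is bounded above uniformly in $t$. Since $X',Y'\succ O$, the traces of the positive semidefinite matrices $X$ and $Y$ are bounded, and hence so is $T^L$. ∎

**Remark 4.2.** Combining (3) and (4) without passing to the limit gives

$$\Phi(U,V)\le\Phi(X(t),Y(t))+tB_X\bullet B_Y\qquad\text{for all }(U,V)\in\mathcal F^*,\ t\in(0,1].$$

On the feasible central path this reads $\det(U+V)\le\det(X(t)+Y(t))$. So every point of the path has at least as large a value of $\det(X+Y)$ as every solution, which explains why the limit is the analytic center under strict complementarity. ∎
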